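\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\def\GF{\mathsf{GF}}
\def\linsp{\mathsf{span}}
\def\prob{\mathsf{Prob}}
\def\E{\mathsf{E}}
\def\R{\mathbf{R}}
\def\X{\mathbf{X}}
\def\vv{\mathbf{v}}
\def\y{\mathbf{y}}
\def\Q{\mathcal{Q}}
\def\ind{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\algtop#1{\par\vspace{.3cm}\hrule\vspace{.1cm}\noindent{\S~\textsc{#1}}\par}
\def\algbot{\par\vspace{.1cm}\hrule\vspace{.3cm}}

\begin{document}

\title{A Short Proof of the Capacity of 1-to-3 Broadcast Packet Erasure Channels with Channel Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper revisits the memoryless 1-to-$K$ broadcast packet erasure channel (PEC) with instant feedback, over a sufficiently large finite field. Wang, and independently Gatzianas, Georgiadis, and Tassiulas, determined its capacity region for $K=3$ by constructing and analyzing multi-phase codes. We give a short, self-contained proof that replaces the phases by one rule: an undelivered packet joins the shortest queue it is allowed to join.

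One argument yields (i) the capacity region of every 1-to-3 broadcast PEC, and (ii) for all $K$, the capacity region of symmetric PECs and the one-sidedly fair part of the capacity region of spatially independent PECs. The same scheme gives (iii) Wang's linear programming inner bound, with one family of constraints removed. The capacity of general PECs with $K\geq 4$ is not settled here.
\end{abstract}

\section{Introduction}

A packet that is broadcast over a wireless downlink is often lost by its own receiver and overheard by others. If the source learns who has heard what, it can serve several receivers with one coded packet. The 1-to-$K$ broadcast {\em packet erasure channel} (PEC) with Channel Output Feedback (COF) is the basic model for measuring this gain. Its capacity region was found for $K=2$ in \cite{GT09}, and for $K=3$ by Wang \cite{Wang10,WangFull} and independently by Gatzianas, Georgiadis, and Tassiulas \cite{GGT13}.

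The converse is the easier half of that theorem. For achievability, the existing proofs divide the transmission into phases, compute how many packets of each kind are present after each phase, and arrange for the sessions that finish a phase early to make use of its remaining slots. This paper shows that none of this scheduling has to be designed or tracked.

Our contribution is a short proof of the five propositions of \cite{Wang10}. Besides the outer bound, they give (i) the capacity region for $K=3$ under arbitrary spatial dependence; (ii) the capacity for all $K$ of {\em symmetric} PECs, and of {\em spatially independent} PECs at {\em one-sidedly fair} rates; and (iii) an inner bound for all 1-to-$K$ PECs. As in \cite{Wang10}, the field is sufficiently large and each receiver observes only its own channel output.

We keep the coding operation of \cite{Wang10,GGT13} and route the coded packets by backpressure \cite{TE92,NU09}. A one-slot calculation then reduces achievability to a linear condition on how often each set of sessions is mixed. We write down these frequencies explicitly and verify the condition directly from the inequalities of the outer bound. The assumption $K=3$ is used once, to sort three numbers.

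Section~\ref{sec:setting} gives the model and credits the earlier ideas that we use. Section~\ref{sec:main} states the results and proves the converse. Section~\ref{sec:scheme} presents the scheme and all the achievability proofs. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setting \& Existing Results\label{sec:setting}}

\subsection{The 1-to-$K$ Broadcast PEC}

Write $[K]=\{1,\dots,K\}$, $S+k=S\cup\{k\}$, and $S-k=S\setminus\{k\}$. In slot $t$ the source sends $Y(t)\in\GF(q)$, and the channel draws a {\em reception set} $G(t)\subseteq[K]$. Receiver $d_k$ observes $Z_k(t)=Y(t)$ if $k\in G(t)$, and an erasure otherwise. The sets $G(t)$ are independent copies of a random set $G$, and are independent of the messages. The law of $G$ is known and otherwise arbitrary. Put
\[
p_{\cup A}=\prob(G\cap A\neq\emptyset),\qquad p_k=p_{\cup\{k\}}.
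\]
We assume that every $p_k$ is positive. A receiver with $p_k=0$ must have rate zero and can be deleted.

\subsection{Capacity With Channel Output Feedback}

A code of length $n$ and rate $\R=(R_1,\dots,R_K)$ carries independent, uniform messages $\X_k\in\GF(q)^{\lfloor nR_k\rfloor}$, $k\in[K]$. The input $Y(t)$ is a function of the messages and of all earlier outputs, or equivalently of the messages and $G(1),\dots,G(t-1)$. Receiver $d_k$ estimates $\X_k$ from $Z_k(1),\dots,Z_k(n)$.

\begin{definition}
We call $\R$ {\em achievable} if, for every $\epsilon>0$, there are arbitrarily long codes of rate $\R$ in which each receiver errs with probability less than $\epsilon$. The field size may depend on the length. The {\em capacity region} is the closure of the set of achievable $\R$.
\end{definition}

We call a code {\em linear} if each input is either a linear combination of message symbols, with coefficients determined by the earlier reception sets, or a control symbol that depends only on those sets. Control symbols play the role of packet headers.

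\subsection{Existing Results}

Propositions~\ref{prop:outer} to~\ref{prop:osf} below are due to Wang and are numbered as in \cite{Wang10}, whose full version is \cite{WangFull}. All but Proposition~\ref{prop:lp} were obtained independently in \cite{GGT13}. Later, \cite{GKY16} gave another analysis of the multi-phase code for receivers with independent, identically distributed (i.i.d.) erasures, and \cite{AGGT14} reached the 1-to-3 capacity with XOR operations under a condition on the channel. The closest work in method is \cite{AGGT12}. It applies backpressure to a larger network of queues for XOR coding, and proves optimality for four receivers with i.i.d.\ erasures.

We borrow the following ideas. Our converse is the entropy form of the degraded channel argument of \cite{OL84}; similar calculations appear in \cite{PG13,GKY16}. Replacing each mixed packet by the transmitted mixture is Wang's {\em packet evolution}. Lemma~\ref{lem:span} condenses its two invariants, with coefficients chosen as in \cite{GGT13,Jaggi05}. The quadratic drift in Lemma~\ref{lem:drift} is the method of \cite{TE92}, and forwarding a packet after seeing who received it follows \cite{NU09}. Our ordering of three sessions is the dominance order of \cite{WangFull}, and Lemma~\ref{lem:order}(b) is essentially the ordering criterion of \cite{GGT13}. To our knowledge, what is new is Lemma~\ref{lem:order}(a) and the way it combines with these ideas to remove the phases. No result from these papers is assumed in our proofs.

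\subsection{The Difficulty Of The Multi-Phase Approach\label{subsec:difficulty}}

Suppose that one packet is repeated forever. After $t$ slots it has reached the set $W_t=G(1)\cup\dots\cup G(t)$, where $W_0=\emptyset$. For $S\neq[K]$, let
\[
g(S)=\sum_{t\geq0}\prob(W_t=S)
\]
be the expected time that it spends at $S$. For non-empty $A$,
\begin{align}
\sum_{S:\,S\cap A=\emptyset}g(S)=\sum_{t\geq0}(1-p_{\cup A})^t=\frac1{p_{\cup A}}.\label{eq:gsum}
\end{align}

The following picture motivates the proof. A slot of {\em type} $T$ mixes one packet from each session $k\in T$, that packet having been overheard by $T-k$. Session $k$ thus asks that a fraction $R_k\,g(T-k)$ of all slots have type $T$. The simplest multi-phase code grants the largest request for every $T$. Already for $K=3$ the grants can add up to more than one at a point of the capacity region (see Section~\ref{sec:example}). A session must then cover a shortage of one type with its surplus of another, and must have suitable packets ready when the surplus occurs. In our scheme the queue lengths take care of this.

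\section{The Main Results\label{sec:main}}

\subsection{Results For General Broadcast PECs}

For a permutation $\pi$ of $[K]$, let $S_j^\pi=\{\pi(1),\dots,\pi(j)\}$.

\begin{proposition}\label{prop:outer}
Every $\R$ in the capacity region satisfies
\begin{align}
\sum_{j=1}^K\frac{R_{\pi(j)}}{p_{\cup S_j^\pi}}\leq1\quad\text{for all }\pi.\label{eq:outer}
\end{align}
\end{proposition}

\begin{IEEEproof}
We may assume that $\R$ is achievable and that $\pi$ is the identity. Take a code with error probabilities below $\epsilon$, and use logarithms to base $q$. For $0\leq j\leq K$, let $O_j^t$ consist of $G(\tau),Z_1(\tau),\dots,Z_j(\tau)$ for all $\tau\leq t$, let $\X_{[j]}=(\X_1,\dots,\X_j)$, and put
\[
h_j=\sum_{t=1}^nH\big(Y(t)\mid\X_{[j]},O_j^{t-1}\big)\in[0,n].
\]
The set $G(t)$ is independent of the messages, the past, and $Y(t)$ taken together. Given $G(t)$, the first $j$ outputs reveal $Y(t)$ if $G(t)$ meets $[j]$, and nothing otherwise. Fano's inequality and the chain rule therefore give, for $j\geq1$,
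\begin{align*}
&(1-\epsilon)\lfloor nR_j\rfloor-1\leq I\big(\X_j;O_j^n\mid\X_{[j-1]}\big)\\
&\qquad=p_{\cup[j]}\sum_{t=1}^nI\big(\X_j;Y(t)\mid\X_{[j-1]},O_j^{t-1}\big)\\
&\qquad\leq p_{\cup[j]}\,(h_{j-1}-h_j).
\end{align*}
The last step holds because $O_j^{t-1}$ includes $O_{j-1}^{t-1}$. Divide by $np_{\cup[j]}$, sum over $j$, and let $n\to\infty$ and $\epsilon\to0$.
\end{IEEEproof}

The main theorem is the following.

\begin{proposition}\label{prop:three}
For $K\leq3$ and any law of $G$, the capacity region is the set of non-negative $\R$ that satisfy \eqref{eq:outer}.
\end{proposition}

For arbitrary $K$ there is an inner bound. It is not needed for the other propositions.

\begin{proposition}\label{prop:lp}
Let $x_T\geq0$ for $T\subseteq[K]$, with $\sum_Tx_T<1$, and let $w_{k;S\to T}\geq0$ for $T\subseteq S\subseteq[K]-k$. Suppose that for all $k\in[K]$ and $A\subseteq[K]-k$,
\begin{align}
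&x_{A+k}\geq\sum_Sw_{k;S\to A},\label{eq:lp1}\\
&p_{\cup([K]\setminus A)}\sum_Tw_{k;A\to T}\geq R_k\ind\{A=\emptyset\}\nonumber\\
&\qquad\quad+\sum_{S,T:\,A\nsubseteq S}w_{k;S\to T}\,\prob(T\cup G=A).\label{eq:lp2}
\end{align}
Then $\R$ is achievable by linear codes.
\end{proposition}

{\em Remark:} The statement in \cite{Wang10} has these constraints and one more family, which depends on a total ordering of the subsets of $[K]$. We do not need that family.

\subsection{Results For Two Classes Of 1-to-$K$ PECs}

\begin{definition}
A PEC is {\em symmetric} if $\prob(G=S)$ depends only on $|S|$.
\end{definition}

\begin{proposition}\label{prop:sym}
For every $K$, the capacity region of a symmetric PEC is the set of non-negative $\R$ that satisfy \eqref{eq:outer}.
\end{proposition}

\begin{definition}
A PEC is {\em spatially independent} if the events $\{k\in G\}$, $k\in[K]$, are independent. A vector $\R$ is {\em one-sidedly fair} if $p_i\leq p_j$ implies $R_i(1-p_i)\geq R_j(1-p_j)$.
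\end{definition}

\begin{proposition}\label{prop:osf}
Consider a spatially independent PEC with $0<p_1\leq\dots\leq p_K$. A one-sidedly fair $\R$ lies in the capacity region exactly when
\begin{align}
\sum_{k=1}^K\frac{R_k}{1-\prod_{l=1}^k(1-p_l)}\leq1.\label{eq:osf}
\end{align}
\end{proposition}

\section{The Shortest-Queue Scheme\label{sec:scheme}}

\subsection{Description Of The Scheme}

The parameters are a rate vector $\R\in[0,1]^K$, a probability distribution $(x_T)$ on the subsets $T$ of $[K]$, and a field size $q>K$. We identify a linear combination of message symbols with its coefficient vector. Session $k$ owns $\lfloor nR_k\rfloor$ unit vectors, which are released one at a time.

The source keeps a queue $\Q_{k,S}$ of vectors for every $k\in[K]$ and $S\subseteq[K]-k$. All queues start empty. At any time, let
\begin{align*}
\Omega_k=\linsp\big(&\text{the vectors received by $d_k$, and}\\
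&\text{the vectors in the queues of session $k$}\big).
\end{align*}
This is what $d_k$ would know if its queues were handed to it. In each of $n$ slots the source does the following, resolving all choices by fixed rules.

\algtop{The Shortest-Queue Scheme}
\begin{enumerate}
\item Draw $T$ with probability $x_T$. Call $k\in T$ {\em active} if $\Q_{k,T-k}$ is non-empty. For each active $k$, pick a vector $\vv_k$ in that queue.
\item Choose $\y$ in $U=\linsp(\vv_k:k\text{ active})$ such that, for every active $k$, replacing $\vv_k$ by $\y$ leaves $\Omega_k$ unchanged. Send $\y$ and observe the reception set $G$.
\item For each active $k$, remove $\vv_k$ from its queue. If $k\notin G$, add $\y$ to a shortest queue among the $\Q_{k,S}$ with $S\subseteq(T-k)\cup G$.
\item For each $k\in[K]$, with probability $R_k$, release the next unit vector of session $k$, if any is left, into $\Q_{k,\emptyset}$.
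\end{enumerate}
\algbot

The draws in Steps 1 and 4 are independent of each other and of everything else. They will be fixed in the end, so the final code is deterministic.

Note that Step 3 may file $\y$ under a proper subset of $(T-k)\cup G$. Giving up overhearing information in this way is how a packet moves to a slot type that has room for it.

\subsection{Properties Of The Scheme}

The first property says that no information is lost.

\begin{lemma}\label{lem:span}
Step 2 can always be carried out, and no $\Omega_k$ shrinks from one slot to the next.
\end{lemma}

\begin{IEEEproof}
We use induction on the slots, with the invariant
\begin{align}
\text{each vector in $\Q_{k,S}$ lies in $\Omega_i$ for all $i\in S+k$.}\label{eq:inv}
\end{align}
It gives $U\subseteq\Omega_i$ for all $i\in T$. For active $k$, let $H_k$ be the span of the generators of $\Omega_k$ that remain when $\vv_k$ is removed from its queue. If $H_k=\Omega_k$, every $\y\in U$ suits $k$. Otherwise $H_k$ is a hyperplane of $\Omega_k$ that misses $\vv_k$, and the unsuitable $\y$ form the proper subspace $U\cap H_k$ of $U$. At most $K|U|/q<|U|$ vectors are thus excluded, so $\y$ exists.

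For each active $k$, the vector $\y$ is either received by $d_k$ or queued for session $k$. The other sessions lose no generator. Hence no $\Omega_k$ shrinks. After the slot, $\y\in\Omega_i$ for all $i\in T\cup G$, so Step 3 preserves \eqref{eq:inv}. Step 4 preserves it by the definition of $\Omega_k$.
\end{IEEEproof}

The second property says when the queues stay short.

\begin{definition}
A {\em $k$-potential} is a function $V\geq0$ on the subsets of $[K]$ that is non-increasing under inclusion and vanishes on the sets containing $k$. Its expected drop at $S$ is
\[
\Delta V(S)=\E\big[V(S)-V(S\cup G)\big]\geq0.
\]
\end{definition}

\begin{lemma}\label{lem:drift}
Suppose that a probability distribution $(x_T)$ satisfies
\begin{align}
\sum_{S\not\ni k}x_{S+k}\,\Delta V(S)\geq R_kV(\emptyset)\label{eq:crit}
\end{align}
for every $k$ and every $k$-potential $V$. Then $\theta\R$ is achievable by linear codes for all $0\leq\theta<1$. In particular, $\R$ lies in the capacity region.
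\end{lemma}

\begin{IEEEproof}
Taking $V(S)=\ind\{k\notin S\}$ shows that $R_k\leq1$, so we can run the scheme. Fix $k$ and condition on the history before some slot. Let $Q(S)$ be the length of $\Q_{k,S}$, with $Q(S)=0$ if $k\in S$, and put
\[
L=\sum_SQ(S)^2,\qquad V(S)=\min_{S'\subseteq S}Q(S').
\]
Then $V$ is a $k$-potential and $V(\emptyset)=Q(\emptyset)$.

If $k\notin T$, Step 3 does not change $L$. If $T=S+k$ with $k\notin S$, it changes $L$ by at most
\[
2-2\big[V(S)-V(S\cup G)\big].
\]
Indeed, if $Q(S)=0$, nothing moves and both values of $V$ are zero. Otherwise the removal lowers $L$ by $2Q(S)-1\geq2V(S)-1$, and the insertion, if there is one, raises $L$ by at most $2V(S\cup G)+1$. A release in Step 4 finds at most $V(\emptyset)+1$ vectors in $\Q_{k,\emptyset}$, so it adds at most $2V(\emptyset)+3$. By \eqref{eq:crit}, the expected change of $L$ in the slot is at most
\[
5+2R_kV(\emptyset)-2\sum_{S\not\ni k}x_{S+k}\,\Delta V(S)\leq5.
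\]
Thus $\E L\leq5n$ after $n$ slots. By the Cauchy--Schwarz inequality, the expected number of vectors still queued for session $k$ is at most $\sqrt{5\cdot2^{K-1}n}$. The expected number not yet released is at most $\E|B-nR_k|\leq\sqrt n$, where $B$ is binomial with parameters $n$ and $R_k$.

We finish with $2\ell$ more slots, where $\ell=\lceil n^{2/3}\rceil$. In the first $\ell$, repeat each queued or unreleased vector of each session $k$ until $d_k$ receives it, and send zeros if time is left. The expected time needed is $O(\sqrt n)$, so by Markov's inequality $\ell$ slots suffice with probability $1-o(1)$. In the last $\ell$ slots, repeat one control symbol that encodes $G(1),\dots,G(n+\ell)$, taking $q\geq2^{K(n+\ell)}$. All receivers get it with probability $1-o(1)$. By averaging, we can fix the draws of Steps 1 and 4 so that these two events still occur together with probability $1-o(1)$.

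When they do, $d_k$ can replay the scheme and find the coefficient vector of every packet it received. These vectors include its unreleased unit vectors and all generators of $\Omega_k$ at time $n$. By Lemma~\ref{lem:span}, that space contains its released unit vectors. So $d_k$ recovers all $\lfloor nR_k\rfloor$ symbols of $\X_k$, and only $n+o(n)$ slots were used.
\end{IEEEproof}

\subsection{Analysis Of The Scheme}

It remains to choose $(x_T)$. For non-empty $T$, let
\[
a_T=R_j\,g(T-j),\quad\text{where }j=\min T.
\]
Call $T$ {\em ordered} if $a_T\geq R_k\,g(T-k)$ for all $k\in T$. In the language of Section~\ref{subsec:difficulty}, the first member of $T$ makes the largest request. Singletons are always ordered.

\begin{lemma}\label{lem:order}
Suppose that every non-empty $T\neq[K]$ is ordered. Then $\R$ lies in the capacity region if either
\begin{itemize}
\item[(a)] $\R$ satisfies \eqref{eq:outer}; or
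\item[(b)] $[K]$ is also ordered and $\sum_jR_j/p_{\cup[j]}\leq1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Put $a_\emptyset=0$. Grouping the sets $T$ by their least element $j$ and using \eqref{eq:gsum}, we get
\begin{align}
\sum_Ta_T=\sum_j\frac{R_j}{p_{\cup[j]}},\qquad
\sum_{T\not\ni k}a_T=\sum_{j\neq k}\frac{R_j}{p_{\cup([j]+k)}}.\label{eq:asum}
\end{align}
In both cases the first sum is at most one. Set $x_T=a_T$ for $T\neq[K]$ and give the remaining probability to $[K]$, so that $x_{[K]}\geq a_{[K]}$.

Fix $k$ and a $k$-potential $V$. Since $\prob(k\notin W_t)\to0$, telescoping gives
\[
V(\emptyset)=\sum_{t\geq0}\E\big[V(W_t)-V(W_{t+1})\big]=\sum_{S\not\ni k}g(S)\,\Delta V(S).
\]
In terms of the surpluses $e_S=x_{S+k}-R_k\,g(S)$, condition \eqref{eq:crit} therefore reads
\[
\sum_{S\subseteq F}e_S\,\Delta V(S)\geq0,\quad\text{where }F=[K]-k.
\]
By hypothesis $e_S\geq0$ for $S\neq F$. In case (b) also $e_F\geq0$, and Lemma~\ref{lem:drift} applies.

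In case (a), use \eqref{eq:outer} for the permutation that lists $k$ first and the others in increasing order. With \eqref{eq:gsum} and \eqref{eq:asum}, it says that the total surplus is non-negative:
\[
\sum_{S\subseteq F}e_S=1-\sum_{j\neq k}\frac{R_j}{p_{\cup([j]+k)}}-\frac{R_k}{p_k}\geq0.
\]
Moreover, $\Delta V$ is smallest at $F$, the only set at which a shortage is possible. Indeed, $V(S\cup G)=0$ when $k\in G$, and $F\cup G=F$ when $k\notin G$, so for $S\subseteq F$,
\[
\Delta V(S)\geq p_kV(S)\geq p_kV(F)=\Delta V(F).
\]
Hence $\sum_Se_S\,\Delta V(S)\geq\Delta V(F)\sum_Se_S\geq0$, and Lemma~\ref{lem:drift} applies again.
\end{IEEEproof}

The three capacity results follow. In each of them the converse is Proposition~\ref{prop:outer}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:three}]
For $K\leq2$, every non-empty proper subset of $[K]$ is a singleton. For $K=3$, label the receivers so that $R_k/g(\{k\})$ is non-increasing in $k$, counting the ratio as $+\infty$ if $g(\{k\})=0$. Then $R_i\,g(\{j\})\geq R_j\,g(\{i\})$ for $i<j$, so every pair is ordered. In both cases apply Lemma~\ref{lem:order}(a).
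\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sym}]
Label the receivers so that $R_1\geq\dots\geq R_K$. Since $g(S)$ depends only on $|S|$, every non-empty set is ordered. Apply Lemma~\ref{lem:order}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:osf}]
Inequality \eqref{eq:osf} is \eqref{eq:outer} for the identity permutation. By Lemma~\ref{lem:order}(b), it suffices to show that $R_i\,g(T-i)\geq R_j\,g(T-j)$ for $i<j$ in $T$. Put $\delta_k=1-p_k$. The events $\{k\notin W_t\}$ are independent, with probabilities $\delta_k^t$. The difference of the two sides is thus
\[
\sum_{t\geq1}c_t\big[R_i\delta_i^t(1-\delta_j^t)-R_j\delta_j^t(1-\delta_i^t)\big],
\]
where $c_t=\prob(W_t\setminus\{i,j\}=T\setminus\{i,j\})$. Every term is non-negative, because $R_i\delta_i\geq R_j\delta_j$ and $\delta_i\geq\delta_j$.
\end{IEEEproof}

The inner bound comes directly from Lemma~\ref{lem:drift}.

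\begin{IEEEproof}[Proof of Proposition~\ref{prop:lp}]
Let $V$ be a $k$-potential. Multiply \eqref{eq:lp2} by $V(A)$ and sum over $A\not\ni k$. For $T\subseteq S$, the events $T\cup G\nsubseteq S$ and $G\nsubseteq S$ coincide and have probability $p_{\cup([K]\setminus S)}$. Hence $R_kV(\emptyset)$ is at most
\[
\sum_{S,T}w_{k;S\to T}\,\E\Big[\ind\{G\nsubseteq S\}\big(V(S)-V(T\cup G)\big)\Big].
\]
Since $V(S)\leq V(T)$ and $V(T\cup G)\leq V(T)$, each expectation is at most $\Delta V(T)$. Now \eqref{eq:lp1} gives \eqref{eq:crit}. Finally, multiply $\R$ and $(x_T)$ by some $c>1$ with $c\sum_Tx_T\leq1$, add the missing probability to $x_\emptyset$, and apply Lemma~\ref{lem:drift} with $\theta=1/c$.
\end{IEEEproof}

\section{A Numerical Example\label{sec:example}}

Let $K=3$, and let $G$ equal $\{1\}$, $\{2\}$, $\{3\}$ with probabilities $\frac12$, $\frac14$, $\frac14$. The vector $\R=(12,3,3)/31$ lies on the boundary of \eqref{eq:outer}: the left side is $30/31$ when $\pi(3)=1$, and is $1$ otherwise. The table lists the requests $R_k\,g(T-k)$ and the frequencies chosen in Lemma~\ref{lem:order}, all multiplied by $31$.

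\begin{center}
\begin{tabular}{|c|ccc|ccc|c|}
\hline
$T$ & 1 & 2 & 3 & 12 & 13 & 23 & 123\\
\hline
$k=1$ & 12 & & & 4 & 4 & & 4\\
$k=2$ & & 3 & & 3 & & 1 & 5\\
$k=3$ & & & 3 & & 3 & 1 & 5\\
\hline
$x_T$ & 12 & 3 & 3 & 4 & 4 & 1 & 4\\
\hline
\end{tabular}
\end{center}

Granting the largest request in every column would take $32/31$ of the available time. With the chosen $(x_T)$, session 2 is one unit short of type $\{1,2,3\}$ and has one unit to spare of type $\{1,2\}$. Step 3 lets it use the spare unit, since a vector that may join $\Q_{2,\{1,3\}}$ may also join $\Q_{2,\{1\}}$. Session 3 is in the same position with type $\{1,3\}$.

\section{Conclusion\label{sec:conclusion}}

We have derived the capacity region of the 1-to-3 broadcast PEC with COF from an exchange of spanning vectors, a one-slot drift bound, and an explicit choice of slot frequencies. The same three lemmas cover symmetric PECs, and spatially independent PECs at one-sidedly fair rates, for every $K$. They also show where three receivers are special. Sorting the sessions orders all pairs, and the outer bound takes care of the full set. For $K\geq4$ there are sets of intermediate size, which this argument does not handle for a general channel.

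\end{document}
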